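# Limits of Independent Innovation Analysis with Hidden Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent innovation analysis (IIA) recovers the innovations of a nonlinear vector autoregressive (NVAR) process from changes in their distribution. Its unsupervised version, IIA-HMM, infers these changes from the data through a hidden Markov chain. However, the autoregression can store the posterior of the chain in the current observation, which erases the temporal dependence needed for this inference. Here, we determine how far such concealment can go, for $n$ innovations from a polynomial exponential family of order $k$. For $k=1$ it can be exact, and the innovations are then unidentifiable. For $k\ge2$, under a condition on the innovation law alone, every smooth invertible NVAR model is identifiable. The evidence for the regimes can nevertheless be arbitrarily weak. With $nk+1$ regimes, the smallest likelihood advantage of the true model over a Markov model is of exact order $\exp\{-2R/(n(k-1))\}$, where $R$ bounds the mutual information between consecutive observations. We also show that recovering the innovations can take a sample size exponential in $R$, even when the innovation law is known and there are only $M$ candidate models. With observed regimes, $O(\log M)$ samples suffice.

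## 1 INTRODUCTION

The innovations of a time series are the new impulses that drive it. If they are independent and identically distributed (i.i.d.) and enter nonlinearly, they cannot be identified, for the same reason as in nonlinear independent component analysis (NICA; Hyvärinen and Pajunen, 1999). Morioka et al. (2021) showed that modulation by an observed auxiliary variable removes this indeterminacy in general NVAR models. They also proposed IIA-HMM, in which the auxiliary variable is an unobserved Markov chain. Their IIA-HMM theorem (Theorem 3 of their supplement) asserts the same identifiability in that case, for exponential families of order $k\ge2$.

Without autoregression, the corresponding result (Hälvä and Hyvärinen, 2020) follows from the identifiability of nonparametric hidden Markov models (Gassiat et al., 2016). With autoregression, the conditional independence behind that argument is lost (Balsells-Rodas et al., 2024). Known identification results therefore impose rank and spectral conditions on the transition densities (Hu and Shum, 2012; Higgins and Jochmans, 2025), or conditions met by Gaussian and certain exponential-family transitions (Balsells-Rodas et al., 2024, 2026; Hulsman et al., 2026). Quantitative limits for hidden Markov models have been studied when the chain is nearly independent or the emissions nearly coincide (Abraham et al., 2023; Pham et al., 2026). These results leave open how much harm the autoregression alone can do.

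We fix the innovation law, whose regimes may be persistent and well separated, and vary only the NVAR model. We show that the IIA-HMM theorem cannot be extended to $k=1$. Our example also contradicts the lemma used to prove that theorem, so we give a different proof for a large class with $k\ge2$. Our main result is a pair of matching bounds on how well a process of given predictability can conceal its regimes. The construction behind it also yields a lower bound for every estimator of the innovations, which has no counterpart when the regimes are observed.

## 2 MODEL DEFINITION

### 2.1 NVAR Model and Demixing Model

The observations $x_t\in\mathbb R^n$ and the innovations $s_t\in\mathbb R^n$ are related by
$$x_t=f(x_{t-1},s_t),\qquad s_t=g(x_t,x_{t-1}).$$
As in IIA, the augmented map $(x,s)\mapsto(x,f(x,s))$ is a diffeomorphism of $\mathbb R^{2n}$. Smooth always means $C^\infty$.

### 2.2 Innovation Model with Hidden Regimes

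Let $q(s)=(s_i^{\,j})_{i\le n,\,j\le k}\in\mathbb R^{nk}$. We assume the following.

**A1.** The regime $u_t\in\{1,\dots,C\}$ is a stationary Markov chain with marginal $\pi$. Its transition matrix $A$ is invertible, and its smallest entry $a$ is positive.

**A2.** Given $u_t=u$, the innovation is independent of the past and has density
$$p_u(s)\propto\prod_{i=1}^nQ_i(s_i)\,\exp\{\lambda(u)^\top q(s)\}.$$
The $Q_i$ are smooth and positive. Each $p_u$ is bounded and has finite moments of all orders. The $\lambda(u)$ are distinct, and $L=(\lambda(2)-\lambda(1),\dots,\lambda(C)-\lambda(1))$ has rank $nk$.

The rank condition is the variability assumption of IIA, and requires $C\ge nk+1$. Gaussian innovations with modulated means and variances have $k=2$. The $p_u$ are linearly independent, as one sees by comparing their growth along a generic line.

We call $f$ *admissible* if the Markov chain $(u_t,x_t)$ has a stationary law. Unless stated otherwise, the process is stationary and indexed by $t\in\mathbb Z$.

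### 2.3 Filter, Likelihood Gap and Predictability

Put $d=C-1$ and $\varphi(w)=\operatorname{softmax}(0,w)$ for $w\in\mathbb R^d$. Write $\bar p_\beta=\sum_u\beta_up_u$ and
$$\ell(s)=\big(\log p_u(s)/p_1(s)\big)_{u=2}^C=L^\top q(s)+\text{const}.$$
Let $\varphi(z_t)$ and $\varphi(w_t)$ be the laws of $u_t$ and $u_{t+1}$ given $x_{\le t}$, written as row vectors. Bayes' rule gives
$$z_t=w_{t-1}+\ell(s_t),\qquad w_t=N(z_t),\qquad N(z)=\varphi^{-1}(\varphi(z)A).\tag{1}$$

The map $N$ takes values in the cube $K=[\log a,-\log a]^d$. It contracts the norm $\|w\|=\max(0,w_1,\dots,w_d)-\min(0,w_1,\dots,w_d)$ by the factor $1-a$. Indeed, the Jacobian of $\zeta\mapsto\log(e^\zeta A)$ on $\mathbb R^C$ is a stochastic matrix whose rows all dominate $a\operatorname{softmax}(\zeta)$. Hence the *filter* $z_t$ is a function of $s_{\le t}$ that does not involve $f$. Its law is the measure introduced by Blackwell (1957).

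We study two mutual informations, in nats:
$$\Delta(f)=I(x_1;x_{<0}\mid x_0),\qquad R(f)=I(x_0;x_1).$$
The *likelihood gap* $\Delta$ is the expected log-likelihood advantage, per observation, of the true model over the best first-order Markov model. Every NVAR model with i.i.d. innovations is first-order Markov, so $\Delta$ measures the evidence that there is any modulation. The *predictability* $R$ is large when the dynamics are nearly deterministic.

Both quantities are invariant under invertible transformations of $x_t$. In NICA, where $f$ ignores $x_{t-1}$, neither depends on $f$.

## 3 LIMITS OF IIA-HMM

We first ask when the regimes can be concealed exactly (Sections 3.1 and 3.2). We then find the cost of concealing them approximately (Section 3.3) and the consequence for estimation (Section 3.4).

### 3.1 Exact Concealment for $k=1$

When the filter has the same dimension as the observation, the observation can be the filter itself. The following Theorem is proven in Supplementary Material A.

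**Theorem 1.** *Assume the following:*

1. *The innovations follow A1 and A2 with $k=1$ and $C=n+1$.*
2. *The NVAR model is $x_t=N(x_{t-1})+\ell(s_t)$.*

*Then the model is admissible, and:*

*(a) $\Delta=0$. The same process is generated by an NVAR model with i.i.d. innovations $e_t\sim p_1$, and $e_t$ is not a function of $s_t$.*

*(b) Let $x'$ be an independent process of the same kind, with any other innovation law. Then $(x,x')$ has two NVAR representations, each with $n$ modulated and $n$ unmodulated innovations. The modulated innovations are $s$ in one representation and $s'$ in the other, and these two processes are independent.*

The model has additive innovations, linear mixing and a bounded analytic drift. It meets every assumption of the IIA-HMM theorem except $k\ge2$, yet a model with $C$ identical regimes attains the same likelihood. If the regimes were observed, the ratios of their transition densities would reveal $\ell(s_t)$, and hence $s_t$ up to an affine map.

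Lemma 1 of Morioka et al. (2021) states that $A$ is identified whenever it is ergodic and of full rank and the emission distributions are distinct. Both representations in (b) meet these conditions, with unrelated transition matrices. That lemma is therefore false as stated, and the case $k\ge2$ needs another proof.

### 3.2 Identifiability for $k\ge2$

The following Theorem is proven in Supplementary Material B.

**Theorem 2.** *Assume the following:*

1. *The innovations follow A1 and A2 with $k\ge2$, and $f$ is any admissible model.*
2. *The differences $\lambda(u)-\lambda(v)$, for ordered pairs $u\ne v$, are distinct.*
3. *A second stationary NVAR model, with $C$ regimes, any transition matrix $A'$ and any smooth positive innovation densities, generates the same law of $(x_t)$.*

*Then, after relabeling the regimes, $A'=A$ and the densities $p(x_t\mid x_{t-1},u_t)$ of the two models agree. If the second model has the exponential form in A2 with the same $q$, its innovations equal the true ones up to a permutation and component-wise affine maps.*

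Assumption 2 always holds when $C=nk+1$, since the $\lambda(u)$ are then affinely independent. For larger $C$ it holds for almost all parameters. No genericity is required of $f$ or $A$. Thus, with the minimal number of regimes, $k\ge2$ is exactly the condition under which every NVAR model is identifiable.

### 3.3 The Sharp Rate of Approximate Concealment

Exact identifiability gives no lower bound on the evidence. The following Theorem, proven in Supplementary Material C, determines how small the evidence can be.

**Theorem 3.** *Assume the following:*

1. *The innovation law is fixed and follows A1 and A2.*
2. *$R^*(\delta)$ is the infimum of $R(f)$ over all admissible $f$ with $\Delta(f)\le\delta^2$.*
3. *$H_\delta$ is the entropy of the quantized filter $\lfloor z_0/\delta\rfloor$.*

*Then there is a constant $c$, depending only on the innovation law, such that for $0<\delta\le1$,*
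$$\big|R^*(\delta)-H_\delta+n\log(1/\delta)\big|\le c,\tag{2}$$
$$nk\log(1/\delta)-c\le H_\delta\le(C-1)\log(1/\delta)+c.\tag{3}$$
*In particular, if $C=nk+1$ and $k\ge2$, then as $r\to\infty$,*
$$\inf_{f:\,R(f)\le r}\Delta(f)\ \asymp\ \exp\Big\{-\frac{2r}{n(k-1)}\Big\}.\tag{4}$$
*The lower bound in Eq. 4 holds for every $C\ge nk+1$.*

Every innovation law can therefore be concealed to any accuracy by a smooth invertible first-order model. For Gaussian innovations with $2n+1$ regimes, the choice made in the HMM simulation of Morioka et al. (2021), the rate is $e^{-2r/n}$.

Eq. 2 has a simple interpretation. For the process to look Markov, $x_t$ must describe the filter to accuracy $\delta$, which takes $H_\delta$ nats. The new innovation supplies $n\log(1/\delta)$ of them. The rest must come from the past, and so counts towards $R$. Our construction writes this remainder into the low-order digits of one coordinate of $x_t$.

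The Theorem also gives a guarantee for regular models. Suppose that $k\ge2$, $\mathbb E|x_t|^2\le1$ and $\|\partial g/\partial x_t\|_{\rm op}\le\Lambda$, with $\Lambda\ge1$. The transition density is then at most a constant times $\Lambda^n$, so $R\le n\log\Lambda+O(1)$. It follows that $\Delta$ is at least a constant times $\Lambda^{-2/(k-1)}$.

### 3.4 Sample Size with Hidden and Observed Regimes

We measure recovery by the mean correlation coefficient
$$\mathrm{MCC}(\hat s,s)=\max_\sigma\frac1n\sum_{i=1}^n\big|\operatorname{corr}(\hat s_{\sigma(i)},s_i)\big|.$$
Here $\sigma$ is a permutation, and corr is the sample correlation over $t=1,\dots,T$ (zero for a constant sequence). The estimate $\hat s$ may be any function of the data, so it may include any component-wise transformation. The following Theorem is proven in Supplementary Material D.

**Theorem 4.** *Assume the following:*

1. *We have $n\ge2$, and the innovation law follows A1 and A2 and is known.*
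2. *The NVAR model belongs to a known list of $M\ge2$ candidates.*
3. *The process starts at a known point $x_0$, with $u_0\sim\pi$.*

*Then, for every $\varepsilon>0$:*

*(a) There is a constant $c$ such that, for every sufficiently large $T$, there are a point $x_0$ and admissible candidates $f_1,\dots,f_M$ with*
$$R(f_j)\le\tfrac12M(C-1)\log T+c$$
*and the following properties. Their laws of $x_{1:T}$ are all within $\varepsilon$ of one law in total variation. Every estimator based on $x_{1:T}$ has $\mathbb E\,\mathrm{MCC}\le M^{-1/2}+\varepsilon$ under at least one of them.*

*(b) If $u_{0:T}$ is also observed, there is an estimator with $\mathbb E\,\mathrm{MCC}\ge1-\varepsilon$ whenever $T\ge T_1\log M$. The constant $T_1$ depends only on $\varepsilon$ and the innovation law.*

With hidden regimes, the worst-case sample size is thus exponential in the predictability, already for two candidates. Under the assumptions of Theorem 2, all these candidates are exactly identifiable. Part (b) applies to the same candidates, however irregular they are, so the difficulty comes from the missing labels.

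## 4 DISCUSSION

Several ingredients have precedents. The Markov property of the filter is due to Blackwell (1957), and Theorem 1 is an instance of the intertwining of Rogers and Pitman (1981). Theorem 2 starts from cross-ratios of transition densities, as do Hu and Shum (2012), but does not assume that they separate the regimes. Hiding variables in low-order digits was used by Shah and Peters (2020) in conditional independence testing. The entropy inequality behind Eq. 3 is due to Kaimanovich and Vershik (1983), and we use it in the manner of Hochman (2014).

The closest precedent for Theorem 3 is Marzen and Crutchfield (2017). They bounded from above the coding cost of nearly optimal predictive features by the information dimension of the filter; see also Feng and Meng (2026) on finite-memory predictors. Here the memory must be the observation itself, inside an invertible model. The cost then falls by $n\log(1/\delta)$, and we determine it up to an additive constant. Nielsen et al. (2025) showed, for softmax models, that close distributions need not have close representations. Theorem 4 exhibits such a failure for IIA, and shows that observing the regimes removes it.

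Our approximate constructions oscillate rapidly, and the bound in Section 3.3 shows that large derivatives are unavoidable at a fixed scale of the observations. These are worst-case results and do not say that IIA-HMM fails on typical data. We do not claim that the exponent in Theorem 4 is optimal. We have not treated non-polynomial statistics or transition matrices with zeros, and we do not know whether the innovations remain identifiable without assumption 2 of Theorem 2.

## 5 CONCLUSION

An NVAR model can conceal the regimes of its innovations by carrying their posterior in its state. With $nk+1$ regimes, exact concealment is possible if and only if $k=1$. For $k\ge2$ the model is identifiable, but the evidence can decay exponentially with predictability, at the sharp rate in Eq. 4. A uniform finite-sample guarantee for IIA-HMM must therefore restrict the dynamics, even for a finite list of candidates.

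---

# Supplementary Materials

We use two facts throughout.

First, let $S_w$ be the Knothe–Rosenblatt map that transports $p_1$ to $\bar p_{\varphi(w)}$. The conditional distribution functions of a mixture of smooth positive product densities are smooth. Hence $(w,y)\mapsto(w,S_w(y))$ is a diffeomorphism.

Second, each model we construct depends on $x_{t-1}$ only through a vector in a compact set. The transition density of $(u_t,x_t)$ is positive and continuous in that vector and the new state. Doeblin's condition therefore holds, and the model is admissible.

## A Proof of Theorem 1

Here $d=n$, and $\ell$ is an invertible affine map. Both $N(x_t)$ and $w_t$ are bounded and follow the contracting recursion $w\mapsto N(w+\ell(s_t))$. They are therefore equal, and $x_t=z_t$.

Given the past, $s_t$ has density $\bar p_{\varphi(N(x_{t-1}))}$, so $\Delta=0$. The variable $e_t=S_{N(x_{t-1})}^{-1}(s_t)$ has density $p_1$ and is independent of the past, and
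$$x_t=N(x_{t-1})+\ell\big(S_{N(x_{t-1})}(e_t)\big).$$
If $e_t$ were a function of $s_t$, then $S_{N(x)}$ would be the same map for almost every $x$. By linear independence of the $p_u$, the vector $\varphi(N(x))=\varphi(x)A$ would be constant. This contradicts the invertibility of $A$, and proves (a).

For (b), apply (a) to one process at a time. The pair $(x,x')$ is driven by $(s,e')$, and also by $(e,s')$. ∎

## B Proof of Theorem 2

Primes refer to the second model, and $\mathbf 1$ is a column of ones. We identify diagonal matrices with their diagonals, and define
$$D(x,y)=\operatorname{diag}\big(p_u(g(y,x))\,|\det\partial_yg(y,x)|\big)_u,$$
$$\xi(y)=\log D(0,y),\qquad\mu(x)=\log D(0,0)-\log D(x,0).$$

Fix an $x_0$ at which the two conditional laws of $(x_1,x_2,\dots)$ agree, and let $\alpha_0$ be the law of $u_0$ given $x_0$. A path $x_0,\dots,x_j$ with $j\ge1$ has the forward vector
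$$\alpha=\alpha_0AD(x_0,x_1)\cdots AD(x_{j-1},x_j).$$
This row vector is positive. By continuity of the densities, $\alpha\mathbf 1=\alpha'\mathbf 1$ for every path.

Given a partition of the regimes, $\equiv$ denotes equality modulo vectors that are constant on each block. Let $E_{uv}$ denote the matrix units, and let $\mathcal T=\{\operatorname{diag}(e^{\lambda(u)^\top\theta})_u:\theta\in\mathbb R^{nk}\}$. Lemmas 1 and 2 are proven below.

***Step 1** (the forward vectors span $\mathbb R^C$).* Let $V(y)$ be the span of the forward vectors of paths ending at $y$, and put $W(x)=V(x)A$. Extending paths gives $W(x)D(x,y)\subset V(y)$ for all $x,y$. Since $A$ and $D$ are invertible, all these spaces have the same dimension, and
$$W(x)D(x,y)=V(y).$$

The diagonal matrices that preserve a subspace form a unital algebra. They are thus exactly those that are constant on the blocks of some partition. This partition is the same for all $V(y)$ and $W(x)$, because these spaces differ by invertible diagonal factors.

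The matrix $D(x,y)D(0,y)^{-1}D(0,0)D(x,0)^{-1}$ preserves $W(x)$, so $\log D(x,y)\equiv\xi(y)-\mu(x)$. With $U=W(0)$, we also have
$$V(y)=Ue^{\xi(y)},\qquad Ue^{\xi(x)}A=W(x)=Ue^{\mu(x)}.$$
Let $\partial$ be a directional derivative at $x$. If $\partial\mu\equiv0$, then $W$ has zero derivative in the Grassmannian, and hence so does $V$. Thus $\partial\xi$ preserves $U$, which means $\partial\xi\equiv0$.

By Lemma 1, $\xi(\mathbb R^n)$ is affine modulo the blocks, and is a translate of $\{(\log p_u(s))_u:s\in\mathbb R^n\}$. Since the differences $q(s)-q(\tilde s)$ span $\mathbb R^{nk}$, the family $\{V(y)\}$ is invariant under $\mathcal T$. There must be at least two blocks. Otherwise $\ell(\mathbb R^n)$ would be an affine space of dimension $nk>n$.

Let $B_1$ be a largest block, and suppose $|B_1|\ge2$. The matrices that preserve every $V(y)$ form a linear space, invariant under conjugation by $\mathcal T$. For each block $B$, with coordinate projection $\Pi_B$, this space contains $Y^B=A\Pi_BA^{-1}$.

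If $Y^B_{uv}\ne0$ with $u\ne v$, Lemma 2 shows that $E_{uv}$ preserves $V(y)$. As $V(y)$ contains a positive vector, it then contains the $v$th coordinate vector, and $\{v\}$ is a block. Hence the columns of $Y^B$ indexed by $B_1$ have no off-diagonal entries. The diagonal part of $Y^B$ also preserves $V(y)$, so it is constant on $B_1$.

Since $\sum_BY^B=I$, this constant is nonzero for some $B$. For that $B$, the spaces of column vectors satisfy $\mathbb R^{B_1}\subset A\,\mathbb R^B$. Maximality of $B_1$ forces equality. The columns of $A$ indexed by $B$ then vanish outside $B_1$, contradicting A1.

All blocks are therefore singletons, and $V(y)$ is a coordinate subspace. It contains a positive vector, so $V(y)=\mathbb R^C$.

***Step 2** (the two filters differ by a permutation).* Fix $y$. By linear independence of the $p_u$, there are $y_1,\dots,y_C$ such that the matrix $F$ with columns $AD(y,y_i)\mathbf 1$ is invertible. For every path ending at $y$, we have $\alpha F=\alpha'F'$. By Step 1, $F'$ is invertible, and hence so is $A'$.

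Thus $\alpha'=\alpha G(y)$ for a unique invertible matrix $G(y)$, and $G(y)\mathbf 1=\mathbf 1$. Put $H(x)=A^{-1}G(x)A'$. Extending paths by one step gives
$$D(x,y)G(y)=H(x)D'(x,y),\qquad H(x)\mathbf 1=\mathbf 1.\tag{5}$$
Writing $H_0=H(0)$, we obtain
$$G(y)=e^{-\xi(y)}H_0e^{\xi'(y)},\qquad H(x)=e^{-\mu(x)}H_0e^{\mu'(x)}.\tag{6}$$

Form the bipartite graph that joins row $u$ to column $v$ when $(H_0)_{uv}\ne0$. Its connected components $(B,B')$ partition the regimes of both models, and we now use these partitions. The submatrix $H_B$ of $H_0$ on each component is square and invertible.

Substituting Eq. 6 into Eq. 5 gives
$$e^{\mu(x)}D(x,y)e^{-\xi(y)}H_0=H_0e^{\mu'(x)}D'(x,y)e^{-\xi'(y)}.$$
By connectedness, both diagonal factors are constant on each component. Hence $\log D(x,y)\equiv\xi(y)-\mu(x)$, and likewise for the second model.

From $H(x)\mathbf 1=\mathbf 1$, we get
$$H=e^{-\mu}H_0\operatorname{diag}(H_0^{-1}e^\mu\mathbf 1)=\operatorname{diag}(H_0e^{\mu'}\mathbf 1)^{-1}H_0e^{\mu'}.$$
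These expressions are unchanged when block-constant vectors are added to $\mu$ or $\mu'$. So either of $\partial\mu\equiv0$ and $\partial\mu'\equiv0$ implies $\partial H=0$, and therefore $\partial G=0$. By Eq. 6 and connectedness, this gives $\partial\xi\equiv0$ and $\partial\xi'\equiv0$. Lemma 1 thus applies to both models.

Fix a component. Let $\mathcal O$ be the set of column vectors $r\,(e^{\xi_u(y)})_{u\in B}$ with $r>0$ and $y\in\mathbb R^n$, and define $\mathcal O'$ similarly. Then $\log\mathcal O$ and $\log\mathcal O'$ are affine subspaces, and $\mathcal O$ is invariant under $\mathcal T$. The identity $G\mathbf 1=\mathbf 1$ gives $H_B\mathcal O'=\mathcal O$.

Since the $\lambda(u)$ are distinct, $\mathcal O$ spans $\mathbb R^B$, so $\mathcal O'$ spans $\mathbb R^{B'}$. No two coordinates have a constant ratio on $\mathcal O'$. Consequently, some direction $\vartheta$ of $\log\mathcal O'$ has distinct entries.

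The matrix $X=H_B\operatorname{diag}(\vartheta)H_B^{-1}$ generates a one-parameter group preserving $\mathcal O$. It therefore belongs to the Lie algebra of the closed group of invertible matrices that map the closure $\overline{\mathcal O}$ onto itself. This Lie algebra is invariant under conjugation by $\mathcal T$. If $X_{uv}\ne0$ with $u\ne v$, Lemma 2 shows that $I+rE_{uv}$ preserves $\overline{\mathcal O}$ for every real $r$. That is impossible, because $\mathcal O$ consists of positive vectors.

So $X$ is diagonal, with distinct eigenvalues. Its eigenvector matrix $H_B$ has one nonzero entry in each row and column, and connectedness gives $|B|=1$. Since $G\mathbf 1=H\mathbf 1=\mathbf 1$, both $G$ and $H$ equal one constant permutation matrix. After relabeling, $A'=A$ and $D'=D$.

***Step 3** (the innovations).* Put $s=g(y,x)$ and $s'=g'(y,x)$. Taking ratios in $D=D'$ gives $\ell(s)=\ell'(s')$. Since $L^\top$ is injective, $q(s)$ is a fixed affine function of $q(s')$.

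Thus $s_i$, $s_i^2$ and $s_i^k$ are all sums of univariate polynomials of degree at most $k$ in the coordinates of $s'$. The degree of $s_i^k$ forces $s_i$ to be affine in $s'$. The absence of cross terms in $s_i^2$ forces it to involve only one coordinate. Invertibility completes the proof. ∎

### B.1 Lemmas

**Lemma 1.** *Fix a partition, and suppose that $\log D(x,y)\equiv\xi(y)-\mu(x)$ for all $x,y$. Suppose that $\partial\mu\equiv0$ implies $\partial\xi\equiv0$, for every directional derivative at every point. Then, modulo the blocks, $\xi(\mathbb R^n)$ is an affine subspace and a translate of $\{(\log p_u(s))_u:s\in\mathbb R^n\}$. This holds for any smooth positive densities.*

*Proof.* Work in the quotient space, and write $\Sigma=\{(\log p_u(s))_u\}$ and $Z=\xi(\mathbb R^n)$. The Jacobian factor in $D$ is a scalar, and $g(\cdot,x)$ is onto. Hence $Z=\Sigma+\mu(x)$ for every $x$.

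It follows that $Z$ is invariant under the group generated by the differences $\mu(x)-\mu(\tilde x)$. This group is their linear span $E$. Indeed, choose directional derivatives of $\mu$, at finitely many points, that form a basis of $E$. By the inverse function theorem, sums of the corresponding increments cover a neighborhood of zero in $E$.

The differential of $\xi$ has rank at most that of $\mu$, and so at most $\dim E$. The set $Z$ is connected and invariant under $E$. If it were not a single coset of $E$, some linear projection of it onto a space of dimension $\dim E+1$ would have nonempty interior. This contradicts Sard's theorem. ∎

**Lemma 2.** *Under assumption 2 of Theorem 2, let a linear space of matrices be invariant under conjugation by $\mathcal T$. If it contains $X$, it contains the diagonal part of $X$ and every $X_{uv}E_{uv}$ with $u\ne v$. The same holds on any subset of the regimes.*

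*Proof.* Conjugation fixes the diagonal and multiplies $E_{uv}$ by $e^{(\lambda(u)-\lambda(v))^\top\theta}$. These functions of $\theta$, together with the constant function, are linearly independent. ∎

## C Proof of Theorem 3

Write $[Y]=\lfloor Y/\delta\rfloor$, taken coordinate-wise. The letter $c$ denotes constants that depend only on the innovation law and may change between occurrences. We use Lemmas 3–5 below. Eq. 3 is part of Lemma 4, and Eq. 4 follows from Eqs. 2 and 3. It remains to prove Eq. 2.

***Step 1** (lower bound on $R^*$).* Suppose $\Delta(f)\le\delta^2$. Put $\beta=\varphi(w_0)$ and $\hat\beta=\mathbb E[\beta\mid x_0]$. Given $x_0$, the variables $x_1$ and $s_1$ determine each other. Pinsker's inequality and linear independence of the $p_u$ give
$$\Delta=\mathbb E\,\mathrm{KL}(\bar p_\beta\,\|\,\bar p_{\hat\beta})\ge\tfrac12\mathbb E\|\bar p_\beta-\bar p_{\hat\beta}\|_1^2\ge c^{-1}\mathbb E|\beta-\hat\beta|^2.$$
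All entries of $\beta$ and $\hat\beta$ are at least $a$. Hence $\mathbb E|w_0-\varphi^{-1}(\hat\beta)|\le c\delta$, and Lemma 3 gives $H([w_0]\mid x_0)\le c$.

The chain rule gives $I(x_{<0};x_0)=R+\Delta$, and $w_{-1}$ is a function of $x_{<0}$. Therefore
$$I(w_{-1};[w_0])\le I(w_{-1};x_0)+H([w_0]\mid x_0)\le R+c.$$
By Lemma 4, the left side is at least $H_\delta-n\log(1/\delta)-c$.

***Step 2** (construction).* Since $L^\top$ is injective, there is a linear map $P$ with $P\ell(s)=s+\text{const}$. Apply Lemma 5 on the cube $K$, with
$$\Xi(w,y)=N\big(w+\ell(y-Pw)\big).$$
Take $\mathcal P$ to be the densities $\bar p_\beta(\cdot-Pw)$, for all probability vectors $\beta$ and all $w\in K$. With the resulting maps $\omega$, $v$ and $\Phi$, define the NVAR model by
$$\Phi(\omega(x_{t-1}),x_t)=y_t,\qquad y_t=s_t+P\omega(x_{t-1}).$$
It is smooth, invertible and admissible.

By Eq. 10, $\omega(x_t)$ is within $c\delta$ of $N(\omega(x_{t-1})+\ell(s_t))$ in $L^2$. The contraction property of $N$ and stationarity then give
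$$\mathbb E|\omega(x_t)-w_t|^2\le c\delta^2.\tag{7}$$
Data processing and the bounded Hessian of the log-sum-exp function give
$$\mathrm{KL}(\bar p_{\varphi(w)}\,\|\,\bar p_{\varphi(w')})\le\mathrm{KL}(\varphi(w)\,\|\,\varphi(w'))\le c|w-w'|^2.\tag{8}$$
The best Markov model does at least as well as the one that predicts $s_1$ by $\bar p_{\varphi(\omega(x_0))}$. Hence $\Delta\le c\delta^2$.

***Step 3** (predictability of the construction).* Eq. 11 gives
$$R\le H\big(v(x_t)\mid[y_t]\big)+c=H\big(v(x_t),[y_t]\big)-H([y_t])+c.$$
The density of $y_t$ is bounded, so $H([y_t])\ge n\log(1/\delta)-c$.

By Eqs. 7 and 10, $v(x_t)$ is within $c\delta$ of $N(z_t)$ in $L^2$, and $y_t$ is within $c\delta$ of $Pz_t+\text{const}$. Both functions of $z_t$ are Lipschitz. Lemma 3 therefore gives $H(v(x_t),[y_t])\le H_\delta+c$, and
$$R\le H_\delta-n\log(1/\delta)+c.$$
Finally, divide $\delta$ by a constant to obtain $\Delta\le\delta^2$. By Lemma 3, this changes $H_\delta$ by a bounded amount. ∎

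### C.1 Lemmas

**Lemma 3.** *Let $Y$ be a random vector in $\mathbb R^m$, and let $\hat Y$ be $\mathcal F$-measurable. Then*
$$H([Y]\mid\mathcal F)\le(m+1)\,\mathbb E\log\big(1+|Y-\hat Y|/\delta\big)+c_m.$$

*Proof.* Apply Gibbs' inequality to $[Y]-[\hat Y]$, with reference probabilities proportional to $(1+|j|)^{-m-1}$ on $\mathbb Z^m$. ∎

**Lemma 4.** *For $0<\delta\le1$, Eq. 3 holds, and*
$$|H([w_0])-H_\delta|\le c,\qquad H([w_0]\mid w_{-1})\le n\log(1/\delta)+c.$$

*Proof.* Since $N$ is Lipschitz, Lemma 3 gives $H([w_0]\mid[z_0])\le c$.

Conversely, given $[w_0]$, choose $\hat z$ of smallest norm in the preimage under $N$ of the corresponding closed cube. Then $|\hat z|\le|z_0|$. The identity $\varphi(z)=\varphi(N(z))A^{-1}$ gives $|\varphi(\hat z)-\varphi(z_0)|\le c\delta$. All entries of these two vectors are at least $e^{-2|z_0|}/C$, so $|\hat z-z_0|\le c\delta e^{2|z_0|}$. Since $\mathbb E|z_0|<\infty$, Lemma 3 gives $H([z_0]\mid[w_0])\le c$. This proves the first displayed bound. As $w_0$ is bounded, it also proves the upper bound in Eq. 3.

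Next, $H([s_0])\le H(\lfloor s_0\rfloor)+n\log(2+1/\delta)\le n\log(1/\delta)+c$. The pair $(w_{-1},[s_0])$ determines $w_0$ up to an error $c\delta(1+|s_0|)^{k-1}$. Lemma 3 gives the second displayed bound.

For the lower bound in Eq. 3, write $u=u_1$ and $W=[w_0]$. Given $u$, let $s^{(1)}=s_1,s^{(2)},\dots,s^{(k)}$ be independent draws from $p_u$, independent of $w_0$. Put $Y_j=[\ell(s^{(j)})]$. By Eq. 1, $W+Y_1$ is within a bounded distance of $[z_1]$. Stationarity and the first bound give
$$H(W+Y_1\mid u)\le H_\delta+c\le H(W\mid u)+c.\tag{9}$$

For independent lattice variables $W,Y,Y'$, data processing gives $I(Y;W+Y+Y')\le I(Y;W+Y)$. This is the Kaimanovich–Vershik inequality
$$H(W+Y+Y')-H(W+Y')\le H(W+Y)-H(W).$$
Applying it repeatedly, conditionally on $u$, and using Eq. 9, we get
$$H\Big(\sum_jY_j\Bigm|u\Big)\le H\Big(W+\sum_jY_j\Bigm|u\Big)\le H(W\mid u)+c\le H_\delta+c.$$

Let $\zeta=\sum_jq(s^{(j)})\in\mathbb R^{nk}$. Since $L^\top$ is injective, $\sum_jY_j$ determines $\zeta$ up to an error $c\delta$. With $h$ denoting differential entropy, we conclude that
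$$H_\delta+c\ge H([\zeta]\mid u)\ge h(\zeta\mid u)+nk\log(1/\delta).$$

It remains to show $h(\zeta\mid u)>-\infty$. Given $u$, the vector $\zeta$ has $n$ independent blocks. Each block consists of the first $k$ power sums of i.i.d. real variables $r_1,\dots,r_k$, whose density is bounded by some $b$. The power-sum map is injective on ordered tuples, with absolute Jacobian $k!\prod_{i<j}|r_i-r_j|$. The density of the block, at the sampled point, is therefore at most $b^k/\prod_{i<j}|r_i-r_j|$. Boundedness of the density of $r_i$ gives $\mathbb E\log|r_i-r_j|>-\infty$, which completes the proof. ∎

**Lemma 5 (storage in low-order digits).** *Let $\mathcal K\subset\mathbb R^m$ be a closed cube centered at zero, and let $\Xi:\mathbb R^m\times\mathbb R^n\to\mathcal K$ be smooth. Let $\mathcal P$ be an $L^1$-compact set of probability densities on $\mathbb R^n$, all bounded by $B$. Fix $0<\delta\le1$, and put $\Gamma=\delta\mathbb Z^m\cap\mathcal K$. Then there are*

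- *a smooth map $\omega:\mathbb R^n\to\mathcal K$ whose range contains $\Gamma$,*
- *a measurable map $v:\mathbb R^n\to\Gamma$, and*
- *a diffeomorphism $(w,x)\mapsto(w,\Phi(w,x))$ of $\mathbb R^{m+n}$*

*with the following property. Suppose that $w\in\mathcal K$ is $\mathcal F$-measurable, that $y$ has conditional density in $\mathcal P$ given $\mathcal F$, and that $\Phi(w,x)=y$. Then*
$$\mathbb E|\omega(x)-\Xi(w,y)|^2+\mathbb E|v(x)-\Xi(w,y)|^2\le c\delta^2,\tag{10}$$
$$I(\mathcal F;x)\le H\big(v(x)\mid[y]\big)+\log B+\mathbb E|y|+c.\tag{11}$$
*Here $c$ depends only on $\mathcal K$, $m$ and $n$.*

*Proof.* In this proof, $x_1,\dots,x_n$ denote the coordinates of $x$. Put $\eta=\delta^2/2$. Let $\tau>0$ be small, with $\delta/\tau$ an integer, and write
$$\bar x=(\tau\lfloor x_1/\tau\rfloor,x_2,\dots,x_n).$$
The points with a given $\bar x$ form a *segment* of length $\tau$, on which $[x]$ is constant.

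*Construction.* Divide $[0,1)$ into intervals, called slots, indexed by $\gamma\in\Gamma$. Let $b_\gamma$ be a smooth probability density with compact support inside slot $\gamma$, extended periodically. Let $v(x)$ be the index of the slot containing $x_1/\tau$ modulo 1. Let $\omega$ be a smooth periodic function of $x_1/\tau$, with values in $\mathcal K$, that equals $\gamma$ on the support of $b_\gamma$.

Take a smooth partition of unity $(\rho_\gamma)$ on $\mathcal K$, with $\rho_\gamma$ vanishing at sup-distance at least $2\delta$ from $\gamma$. Define
$$\kappa(w,x)=\eta+(1-\eta)\sum_{\gamma\in\Gamma}\rho_\gamma\big(\Xi(w,\bar x)\big)\,b_\gamma(x_1/\tau).$$
This function is smooth, since all the $b_\gamma$ vanish near the jumps of $\bar x$. It is at least $\eta$, and has mean one on each segment. Set
$$\Phi(w,x)=\Big(\int_0^{x_1}\kappa\big(w,(r,x_2,\dots,x_n)\big)\,dr,\ x_2,\dots,x_n\Big).$$
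This defines a diffeomorphism with Jacobian $\kappa$ that maps each segment onto itself. In particular, $\bar x=\bar y$.

*Accuracy.* Since $\mathcal P$ is compact in $L^1$, it is tight and uniformly continuous under translation. We can therefore choose $\tau$ so small that the following hold, uniformly over $\mathcal P$ and $w\in\mathcal K$:

- Averaging the density over segments changes it by at most $\eta$ in $L^1$.
- We have $|\Xi(w,\bar y)-\Xi(w,y)|\le\delta$, except with probability at most $\eta$.

Call $x$ *good* if $x_1/\tau$ lies in the support of some $b_\gamma$ with $\rho_\gamma(\Xi(w,\bar x))>0$. At a good point, $\omega(x)=v(x)$ is within $2\delta$ of $\Xi(w,\bar y)$ in the sup norm. At all other points $\kappa=\eta$, so their image under $\Phi$ occupies at most a fraction $\eta$ of each segment. They therefore have probability at most $2\eta$. As $\mathcal K$ is bounded, Eq. 10 follows.

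*Information.* Let $\varpi(\gamma\mid[x])$ be the conditional law of $v(x)$ given $[x]=[y]$. Define $\kappa_0(x)$ like $\kappa$, with $\varpi(\gamma\mid[x])$ in place of $\rho_\gamma(\Xi(w,\bar x))$. It also has mean one on each segment. Hence $p_0(x)=e^{-|\bar x|}\kappa_0(x)/Z_0$ is a probability density, with $Z_0=\int e^{-|\bar x|}dx\le c$.

Within slot $\gamma$ only $b_\gamma$ is nonzero, so $\kappa_0\ge\varpi(\gamma\mid[x])\,\kappa$. The conditional density of $x$ given $\mathcal F$ is at most $B\kappa$. Thus
$$I(\mathcal F;x)\le\mathbb E\log\frac{B\kappa(w,x)}{p_0(x)}\le\log(BZ_0)+\mathbb E|\bar y|+\mathbb E\log\frac1{\varpi(v(x)\mid[y])}.$$
The last term is $H(v(x)\mid[y])$, and $|\bar y|\le|y|+1$. This proves Eq. 11. ∎

## D Proof of Theorem 4

In Steps 1–4, constants may depend on $M$. They do not depend on $T$, on $\delta$, or on the maps $O_j$ introduced next.

***Step 1** (storing $M$ filters at once).* Let $O_1,\dots,O_M$ be diffeomorphisms of $\mathbb R^n$ that preserve $p_1$; we choose them in Step 3. Apply Lemma 5 on $K^M$, with
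$$\Xi(w^1,\dots,w^M,y)=\Big(N\big(w^j+\ell(S_{w^j}(O_jy))\big)\Big)_{j=1}^M.$$
Take $\mathcal P$ to be the densities
$$y\mapsto p_1(y)\,\frac{\bar p_\beta(S_w(O_jy))}{\bar p_{\varphi(w)}(S_w(O_jy))},$$
over all $j$, all $w\in K$ and all probability vectors $\beta$. This is the density of $y$ when $S_w(O_jy)$ has density $\bar p_\beta$. The family contains $p_1$, is bounded by $cp_1$, and is $L^1$-compact by Scheffé's lemma.

Write $\omega=(\omega^1,\dots,\omega^M)$, and define the $j$th candidate through its demixing model:
$$s^j_t=g_j(x_t,x_{t-1})=S_{\omega^j(x_{t-1})}(O_jy_t),\qquad y_t=\Phi(\omega(x_{t-1}),x_t).$$
Each candidate is smooth, invertible and admissible. Eq. 11 gives
$$R(f_j)\le\log|\Gamma|+c\le Md\log(1/\delta)+c.\tag{12}$$

***Step 2** (the candidates are close).* Choose $x_0$ so that every $\omega^j(x_0)$ is within $\delta$ of $w_0=\varphi^{-1}(\pi)\in K$ in the sup norm. Let $\mathbb P_j$ be the law of $x_{1:T}$ under candidate $j$. Let $\mathbb P_0$ be the Markov law under which the $y_t$ are i.i.d. with density $p_1$.

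Given the past, $s^j_t$ has density $\bar p_{\varphi(w_{t-1})}$ under $\mathbb P_j$, and density $\bar p_{\varphi(\omega^j(x_{t-1}))}$ under $\mathbb P_0$. Eq. 10 and the contraction property give $\mathbb E_j|\omega^j(x_t)-w_t|^2\le c\delta^2$ for all $t\ge0$. The chain rule and Eq. 8 then yield
$$\mathrm{KL}(\mathbb P_j\,\|\,\mathbb P_0)\le cT\delta^2.\tag{13}$$

***Step 3** (their innovations are nearly uncorrelated).* We use the following result of Brenier and Gangbo (2003). For $n\ge2$, every measure-preserving map of the unit cube is an $L^2$ limit of smooth volume-preserving diffeomorphisms of the cube.

For a prime $\nu>M$, divide the cube into $\nu^n$ equal cubes, and each of these into $\nu^n$ equal subcubes. Label the subcubes by $(\iota,\iota')\in\mathbb F_\nu^n\times\mathbb F_\nu^n$, where $\iota$ labels the larger cube. Let the $j$th map translate subcube $(\iota,\iota')$ to subcube $(\iota+j\iota',\iota')$. For a uniform point and $j\ne l$, the labels $\iota+j\iota'$ and $\iota+l\iota'$ are independent and uniform.

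Approximate these maps within $1/\nu$ in $L^2$ by volume-preserving diffeomorphisms. Conjugate them by the marginal distribution functions of $p_1$. This gives maps $O_j^\nu$ such that, for $y\sim p_1$ and $j\ne l$, the pair $(O^\nu_jy,O^\nu_ly)$ converges in law to $p_1\otimes p_1$ as $\nu\to\infty$.

Let $\Psi_t$ be any of the statistics $s^j_{t,i}$, $(s^j_{t,i})^2$ and $s^j_{t,i}s^l_{t,i'}$ with $j\ne l$. Let $\bar\Psi$ be its mean when the $s^j_t$ are independent with density $\bar p_\pi$. We claim that, for every $\eta>0$, there are $J$, $\nu$ and $\delta_0$ such that
$$|\mathbb E_0\Psi_J-\bar\Psi|\le\eta\tag{14}$$
for all these statistics, all $\delta\le\delta_0$ and every starting point.

To prove this, first consider the error-free recursion $s_t=S_{w_{t-1}}(y_t)$, $w_t=N(w_{t-1}+\ell(s_t))$, with i.i.d. inputs $y_t\sim p_1$. Here $\mathbb E[\varphi(w_t)\mid w_{t-1}]=\varphi(w_{t-1})A$, so $s_J$ has density $\bar p_{\varphi(w_0)A^{J-1}}$. Choose $J$ so that Eq. 14 holds with $\eta/2$ for independent copies of this recursion, whatever their starting values in $K$.

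If the claim failed for this $J$, it would fail along a sequence with $\nu\to\infty$ and $\delta\to0$. Pass to a subsequence on which $\Psi$ is fixed and $\omega(x_0)$ converges. Under $\mathbb P_0$, each $s^j_J$ is a fixed continuous function of $\omega^j(x_0)$, the inputs $(O^\nu_jy_t)_{t\le J}$, and the storage errors. These errors tend to zero in probability by Eq. 10. Hence each pair $(s^j_J,s^l_J)$ converges in law to independent error-free copies. Fourth moments are uniformly bounded, because the conditional densities are mixtures of the $p_u$. The expectations therefore converge, which is a contradiction.

By Eq. 14 and the Markov property, $|\mathbb E_0[\Psi_t\mid x_{\le t-J}]-\bar\Psi|\le\eta$ for $t\ge J$. The variables $\Psi_t-\mathbb E_0[\Psi_t\mid x_{\le t-J}]$ have bounded variance and are uncorrelated at lags of $J$ or more. Thus, for $T\ge J$,
$$\mathbb E_0\Big|\frac1T\sum_{t=1}^T\Psi_t-\bar\Psi\Big|\le\eta+c\sqrt{J/T}.$$
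Fix $\varepsilon'>0$, choose $\eta$ small, and set $O_j=O_j^\nu$. For large $T$ and $\delta\le\delta_0$, the following event has $\mathbb P_0$-probability at least $1-\varepsilon'$: every sample correlation between components of different candidates is at most $\varepsilon'$ in absolute value.

***Step 4** (proof of (a)).* Center and normalize each component sequence to a unit vector in $\mathbb R^T$. On the event just described, take one such vector $\chi_j$ from each candidate. For any vector $\hat\chi$ of norm at most one,
$$\sum_{j=1}^M|\langle\hat\chi,\chi_j\rangle|\le\max_{\pm}\Big|\sum_j\pm\chi_j\Big|\le(M+M^2\varepsilon')^{1/2}.$$
Apply this to each component of $\hat s$, with $\chi_j$ the component matched to it in $\mathrm{MCC}(\hat s,s^j)$. We obtain
$$\frac1M\sum_j\mathbb E_0\,\mathrm{MCC}(\hat s,s^j)\le(1/M+\varepsilon')^{1/2}+\varepsilon'.$$

Take $\delta$ to be a sufficiently small constant times $T^{-1/2}$. By Eq. 13 and Pinsker's inequality, each $\mathbb P_j$ is within $\varepsilon'$ of $\mathbb P_0$ in total variation. Each MCC is a function of the data with values in $[0,1]$, and $s^j$ is the true innovation under $\mathbb P_j$. So some $j$ satisfies
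$$\mathbb E_j\,\mathrm{MCC}(\hat s,s^j)\le(1/M+\varepsilon')^{1/2}+2\varepsilon'.$$
A small enough $\varepsilon'$, together with Eq. 12, proves (a).

***Step 5** (proof of (b)).* Now let $g_1,\dots,g_M$ be any list of candidates. Let $\varphi(\tilde w_t)$ be row $u_{t-1}$ of $A$, and put
$$\beta^j_t=\varphi\big(\tilde w_t+\ell(g_j(x_t,x_{t-1}))\big).$$
For the true candidate this is $\beta_t$, the law of $u_t$ given $(x_{\le t},u_{<t})$.

Let $\mathbf e_t$ be the indicator vector of $u_t$, and let $\hat\jmath$ minimize $\sum_t|\mathbf e_t-\beta^j_t|^2$. Comparison with the true candidate gives
$$\sum_t|\beta_t^{\hat\jmath}-\beta_t|^2\le2\max_j\sum_t\langle\mathbf e_t-\beta_t,\beta^j_t-\beta_t\rangle.$$
For each $j$, the sum on the right is a martingale with bounded increments. The Azuma–Hoeffding inequality gives
$$\mathbb E\,\frac1T\sum_t|\beta^{\hat\jmath}_t-\beta_t|^2\le c\sqrt{(\log M)/T}.\tag{15}$$

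Let $\hat s_t$ be $g_{\hat\jmath}(x_t,x_{t-1})$ with its coordinates clipped to $[-b,b]$. We have
$$g_j(x_t,x_{t-1})=P\big(\varphi^{-1}(\beta^j_t)-\tilde w_t\big)+\text{const}.$$
By continuity and compactness, for each $b$ and $\eta>0$ there is an $\eta'>0$ such that $|s_t|_\infty\le b$ and $|\beta_t^{\hat\jmath}-\beta_t|\le\eta'$ imply $|\hat s_t-s_t|\le\eta$. With Eq. 15, this gives
$$\mathbb E\,\frac1T\sum_t|\hat s_t-s_t|^2\le\eta^2+c\,\mathbb E\big[|s_1|^2\,1_{\{|s_1|_\infty>b\}}\big]+\frac{c\,b^2}{\eta'^2}\sqrt{\frac{\log M}T}.$$
The right side can be made arbitrarily small by choosing $b$, then $\eta$, then $T/\log M$. None of these choices depends on the candidates. The sample variances of the true innovations converge to positive limits, so $\mathbb E\,\mathrm{MCC}\ge1-\varepsilon$ follows. ∎
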